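# A Lower Bound for Signed Co-occurrence Matrices and Its Application to Polynomial Graph Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a lower bound on the trajectory length needed to estimate the expected co-occurrence matrix $\sum_{r\le T}\alpha_r\Pi P^r$ of a reversible Markov chain in spectral norm. It holds for all estimators and for each choice of signed step weights. Normalize $p(x)=\sum_r\alpha_rx^r$ to be bounded by one on $[-1,1]$. Let $K$ be the least $\ell_1$ coefficient norm of a polynomial that approximates $p$ on the range of the nontrivial eigenvalues. Up to polynomial factors in the window size, relaxation time and accuracy, the optimal length is $\min\{1/\pi_{\min},K^2\}$. Thus the bound of Qiu et al. (NeurIPS '20) can be improved by changing the weights, and no estimator does substantially better until the walk is long enough to visit its rarest state.

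As an application, we find the exact exponential cost of a bounded polynomial filter of degree $T$. The rate is an elliptic integral in the spectral expansion. Its base tends to $e^{\pi/2}\approx4.81$ as the spectral gap closes, while the bound of Qiu et al. has base $(1+\sqrt2)^2\approx5.83$.

## 1 Introduction

Counting the pairs of states that appear close together in a random walk is a basic step in graph representation learning. Let $P$ be a reversible chain with stationary distribution $\pi$, and let $\Pi=\operatorname{diag}(\pi)$. If a pair at lag $r$ receives weight $\alpha_r$, the normalized counts converge to

$$\Pi\,p(P),\qquad p(x)=\sum_{r=1}^T\alpha_rx^r .$$

Qiu, Wang, Liao, Peng and Tang [1, Theorem 2] bounded the rate of convergence. For a stationary walk on $n$ states with mixing time $\tau$, they obtain spectral-norm error $\epsilon$ from a trajectory of length

$$L=O\!\left(\|p\|_1^2\,(\tau+T)\log\big(n(\tau+T)\big)/\epsilon^2+T\right),\qquad \|p\|_1=\sum_r|\alpha_r|. \tag{1}$$

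This bound is logarithmic in the number of states. Unlike the sparsification theorem of Cheng et al. [2], it also permits negative weights.

With negative weights, however, $\|p\|_1$ is a poor measure of the size of the target. The norm of $\Pi p(P)$ is at most $\max_{[-1,1]}|p|$, which can be exponentially smaller. Sharper matrix concentration inequalities for Markov chains [3, 4] do not address this gap. One can avoid it by learning the whole chain [5], at a cost of about $1/\pi_{\min}$ steps. This leaves open whether some estimator avoids both costs.

In this work we determine, for each $p$, how much can be gained. Call $p=\sum_{r=1}^T\alpha_rx^r$ a *filter* if $|p|\le1$ on $[-1,1]$. Fix $\lambda\in[1/2,1)$ and put $\gamma=1-\lambda$. Let $\mathcal R(n,\lambda)$ be the class of irreducible reversible chains with $\pi_{\min}\ge1/n$ and spectral expansion at most $\lambda$. Such chains have at most $n$ states.

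Let $L^*(p,n,\lambda,\epsilon)$ be the least $L\ge1$ for which some estimator has the following guarantee. For every $P\in\mathcal R(n,\lambda)$, given the state space and a stationary trajectory of length $L$, it returns a matrix within $\epsilon$ of $\Pi p(P)$ with probability at least $2/3$. Finally, define

$$K_\lambda(p,\delta)=\max\Big\{1,\ \inf\big\{\|g\|_1:\ |g-p|\le\delta\text{ on }[-\lambda,\lambda]\big\}\Big\},$$

where $g$ ranges over real polynomials of any degree.

**Theorem 1 (Trajectory Length for Every Filter).** *There is an absolute constant $C$ such that, for every filter $p$ of degree at most $T$, every $n\ge2$ and all $\epsilon,w\in(0,1/2]$,*

$$\text{(a)}\qquad L^*(p,n,\lambda,\epsilon)\ \ge\ \Big(\frac{\gamma w}{T}\Big)^{C}\min\Big\{n,\ K_\lambda\Big(p,\frac{40\epsilon}{\gamma^2w^2}\Big)^{2-2w}\Big\},$$

$$\text{(b)}\qquad L^*(p,n,\lambda,\epsilon)\ \le\ \Big(\frac{T}{\gamma\epsilon}\Big)^{C}\min\Big\{n,\ K_\lambda\Big(p,\frac\epsilon2\Big)^{2}\Big\}.$$

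*The chains used in (a) have mixing time $O(1/\gamma)$.*

We always have $K_\lambda\le e^{2T}$, so the choice $w=1/(2T)$ turns the exponent $2-2w$ into $2$. The two bounds then differ only by polynomial factors, in the length and in the accuracy at which $K_\lambda$ is evaluated.

Part (a) is the main result. The term $K_\lambda^2$ in (b) is attained by co-occurrence counts with the weights of $g$ in place of those of $p$. Part (a) says that no other use of the trajectory is substantially better until $L$ is nearly $n$. This includes the range $\sqrt n\ll L\ll n$, in which the walk intersects itself many times and an estimator could try to splice pieces of it together.

### 1.1 Application to Polynomial Graph Filters

Band-pass and other spectral filters on graphs are commonly built from the Chebyshev polynomials $\mathsf T_k$ [6]. Since $\|\mathsf T_T\|_1\sim\frac12(1+\sqrt2)^T$, the bound (1) asks for about $5.83^T$ steps. Theorem 1 lets us find the optimal base. Define

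$$\Gamma(\lambda)=\int_0^1\frac{dy}{\sqrt{1+(\lambda^2+\lambda^{-2})y^2+y^4}} .$$

This function increases to $\pi/4$ as $\lambda\to1$.

**Theorem 2 (Exponential Rate for Bounded Filters).** *Fix $\lambda\in[1/2,1)$. Let $T\to\infty$ and $\epsilon\to0$ with $\log(1/\epsilon)=o(T)$. Then, uniformly in $n\ge2$,*

$$\sup_p L^*(p,n,\lambda,\epsilon)=e^{o(T)}\min\big\{n,\ e^{2\Gamma(\lambda)T}\big\},$$

*where $p$ ranges over filters of degree at most $T$. The Chebyshev polynomial of the largest odd degree at most $T$ attains this rate.*

The proof also gives a statement at constant accuracy and constant mixing time. Take $\lambda=w=1/2$ and $\epsilon=1/2560$. Then a Chebyshev filter of degree $O(\log n)$ needs $n/\log^{O(1)}n$ steps. For the same chains and window size, (1) gives $O(\log^2n)$ steps whenever $\|p\|_1\le1$.

**Previous work.** Upper bounds for co-occurrence counts appear in [1, 7]. The closest lower bound that we know is due to Jin, Musco, Sidford and Singh [8]. They show that estimating the spectrum of a graph to Wasserstein error $\epsilon$ from random-walk transcripts takes $2^{\Omega(1/\epsilon)}$ steps, which complements the algorithm of Cohen-Steiner et al. [9]. That result concerns one estimation task and does not determine the base of the exponential. Theorem 1 treats each filter separately, has the exact exponent, and holds up to nearly linear trajectory lengths.

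Our proof uses several known ideas. Duality between linear estimators and pairs of hard distributions was developed for independent samples by Valiant and Valiant [10] and by Polyanskiy and Wu [11]. Topological proofs of equal-weight quadrature come from the theory of designs; see Kane [12]. The elliptic change of variable in Section 4 is classical [13]. Part (b) adapts the estimators of [1] and [5]. The main new ingredient is a family of chains whose hidden spectrum stays hidden when the walk intersects itself.

**Organization.** Section 2 fixes notation. Section 3 proves the lower bound from two lemmas, and Section 4 proves Theorem 2. Section 5 lists open questions. Appendix A proves the two lemmas, and Appendix B proves the upper bound.

## 2 Preliminaries

Matrix norms are spectral norms unless marked otherwise. For a reversible chain, $S=\Pi^{1/2}P\Pi^{-1/2}$ is symmetric and $\Pi p(P)=\Pi^{1/2}p(S)\Pi^{1/2}$. The *spectral expansion* is the largest absolute value of an eigenvalue other than the simple eigenvalue $1$.

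A filter of degree at most $T$ satisfies Bernstein's inequality

$$|p(\sin\zeta)|\le e^{T|\operatorname{Im}\zeta|}\qquad(\zeta\in\mathbb C). \tag{2}$$

In particular $|p|\le(1+\sqrt2)^T$ on the unit circle. Hence $K_\lambda(p,\delta)\le T(1+\sqrt2)^T\le e^{2T}$.

For a measure $\mu$ on $\mathbb R$, write $G_\mu(z)=\int(z-y)^{-1}d\mu(y)$. For $x\in\mathbb R^J$, let $\nu_x=\frac1J\sum_j\delta_{x_j}$ and $m_r(x)=\frac1J\sum_jx_j^r$. We use the arrowhead matrix

$$H(a,\kappa,x)=\begin{pmatrix}a&\kappa\mathbf 1^\top/\sqrt J\\ \kappa\mathbf 1/\sqrt J&\operatorname{diag}(x)\end{pmatrix},$$

indexed by $0,\dots,J$. Its *spectral measure* $\mu$ is defined by $\int f\,d\mu=f(H)_{00}$. This measure has mean $a$ and variance $\kappa^2$, and the Schur complement formula gives

$$1/G_\mu(z)=z-a-\kappa^2G_{\nu_x}(z). \tag{3}$$

The squared Hellinger distance is $d_H^2(\mathbb P,\mathbb Q)=\sum(\sqrt{\mathbb P}-\sqrt{\mathbb Q})^2$. It is subadditive over product measures and at most $\sum(\mathbb P-\mathbb Q)^2/\mathbb Q$. Total variation distance is at most $d_H$.

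## 3 A Lower Bound for Every Filter

The first lemma turns a large value of $K_\lambda$ into two small matrices. The filter separates them, although their diagonals have almost the same power sums.

**Lemma 1 (Two Spectra).** *Let $p$ be a filter of degree at most $T$ with $K=K_\lambda(p,\delta)\ge100$. Let $\theta\in(0,1/40]$ and $R=\lceil2T/\gamma\rceil$. There are $J=O(R^9/\theta)$, numbers $a$ and $0<\kappa\le\sqrt{2\theta}$, and vectors $x^0,x^1\in[-\lambda,\lambda]^J$ such that $H_b=H(a,\kappa,x^b)$ satisfy:*

1. *$\|H_b\|\le\lambda$ for $b=0,1$;*
2. *$p(H_1)_{00}-p(H_0)_{00}\ge2\theta\delta$;*
3. *$|m_r(x^1)-m_r(x^0)|\le64R/(\theta K)$ for all $r\ge0$.*

The proof is in Appendix A.2. The $J$ points must carry equal weights, because self-intersections of the walk would expose unequal ones.

*Proof of Theorem 1(a).* Put

$$\delta=\frac{40\epsilon}{\gamma^2w^2},\qquad K=K_\lambda(p,\delta),\qquad \Lambda=\frac{T}{\gamma w}\ge4 .$$

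Since $L^*\ge1$, we may assume that $n$ and $K$ exceed any fixed power of $\Lambda$. Apply Lemma 1 with $\theta=\gamma^2w/16$. Then $J\le\Lambda^{O(1)}$ and

$$\rho:=\frac{\kappa}{\gamma\sqrt{w(1-w)}}\le\frac12 .$$

We realize $H_b$ inside a small chain, hide that chain inside a large one, and compare the two laws of the trajectory.

**Step One.** The chain $Q_b$ has two *hubs* $o_s$ and $2J$ *light* states $(j,s)$. We call $j\in[J]$ the *class* and $s\in\{\pm1\}$ the *sign*. The transition probabilities are

$$\begin{aligned}
o_s\to o_{s'}&:\ \tfrac12(\lambda+\gamma w+ss'a),\\
o_s\to(j,s')&:\ \tfrac{\gamma(1-w)}{2J}(1+ss'\rho),\\
(j,s)\to o_{s'}&:\ \tfrac{\gamma w}{2}(1+ss'\rho),\\
(j,s)\to(j',s')&:\ \tfrac12\mathbf 1_{j=j'}(\lambda+ss'x^b_j)+\tfrac{\gamma(1-w)}{2J}.
\end{aligned}$$

They are nonnegative because $|a|,|x_j^b|\le\lambda$. The chain is reversible, with stationary mass $w/2$ at each hub and $(1-w)/(2J)$ at each light state.

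Split the symmetrized matrix of $Q_b$ into its actions on vectors that are even and odd in $s$. On even vectors it is $\lambda I$ plus $\gamma$ times a rank-one orthogonal projection. On odd vectors it is exactly $H_b$. So $Q_b$ has spectral expansion at most $\lambda$.

**Step Two.** Let $N=\lfloor n/(4J)\rfloor$, and choose independent uniformly random bijections

$$\psi_1,\dots,\psi_N:[J]\times\{\pm1\}\to[2J].$$

The chain $P_b$ has the two hubs and the light states $[N]\times[2J]$. It follows $Q_b$. Whenever $Q_b$ steps to a light state $(j,s)$, the chain $P_b$ draws a fresh uniform *group* $i\in[N]$ and steps to $(i,\psi_i(j,s))$.

For every choice of the bijections, $P_b$ is reversible and has the same nonzero eigenvalues as $Q_b$. Its stationary masses are $w/2$ and $(1-w)/(2JN)$, both at least $1/n$. Thus $P_b\in\mathcal R(n,\lambda)$. Moreover $P_b(u,v)\ge\gamma\pi_v/2$ for all $u,v$, so its mixing time is $O(1/\gamma)$.

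Let $e=(e_{o_+}-e_{o_-})/\sqrt2$. Then

$$e^\top\Pi\,p(P_b)\,e=\tfrac w2\,p(H_b)_{00}.$$

These two values differ by at least $w\theta\delta=5\epsilon/2$.

Let $\mathbb P_b$ be the law of a stationary trajectory of $P_b$ of length $L$, averaged over the bijections. An estimator with error $\epsilon$ identifies $b$ with probability at least $2/3$ under each hypothesis. Its existence therefore forces $\|\mathbb P_0-\mathbb P_1\|_{TV}\ge1/3$.

**Step Three.** The following lemma is the core of the argument. It is proved in Appendix A.3.

**Lemma 2 (Hiding).** *Put $h=\gamma w$ and*

$$\Delta=\sup_{r\ge0}\frac{|m_r(x^1)-m_r(x^0)|}{(1-h)^r},\qquad B=\Big\lceil\max\Big\{\frac{4J}\gamma,\frac{\log(100L)}h\Big\}\Big\rceil .$$

*If $L\le B^{-17}\min\{N,\Delta^{-2}\}$, then $\|\mathbb P_0-\mathbb P_1\|_{TV}\le1/10$.*

The difference of the $r$-th power sums is at most $64R/(\theta K)$, and also at most $2\lambda^r$. Take the geometric mean of these bounds with weights $1-w$ and $w$. Since $1-h\ge\lambda^w$,

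$$\Delta\le2\Big(\frac{64R}{\theta K}\Big)^{1-w}\le\Lambda^{O(1)}K^{w-1}.$$

We also have $N\ge n/\Lambda^{O(1)}$. For $L\le K^2\le e^{4T}$ we have $B\le\Lambda^{O(1)}$. Hence, for a large absolute constant $C$, Lemma 2 applies to every

$$L\le\Lambda^{-C}\min\{n,K^{2-2w}\}.$$

No estimator succeeds at such a length. ∎

## 4 The Exponential Rate for Bounded Filters

*Proof of Theorem 2.* We pass to a coordinate in which coefficient size is governed by frequency. We then bound $K_\lambda$ from both sides and apply Theorem 1. Constants in this section may depend on $\lambda$ and on a fixed small $\eta\in(0,1/2)$.

**Step One.** Let $\varphi(u)=\lambda\operatorname{sn}(u/\lambda)$, where $\operatorname{sn}$ is the Jacobi function of modulus $\lambda^2$. We use the following standard properties [13].

- The function $\varphi$ is odd, has a least real period $\Omega$, and maps $\mathbb R$ onto $[-\lambda,\lambda]$.
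- It satisfies $\varphi'(0)=1$ and $(\varphi')^2=(1-\varphi^2/\lambda^2)(1-\lambda^2\varphi^2)$.
- It maps a strip $|\operatorname{Im}u|<\Gamma$ holomorphically onto the open unit disc, with $\varphi(\mathrm i\Gamma)=\mathrm i$.
- In this strip, $\varphi(u)=\varphi(u')$ exactly when $u'\equiv u$ or $u'\equiv\Omega/2-u$ modulo $\Omega$.

Integrating the differential equation along the imaginary axis gives $\Gamma=\Gamma(\lambda)$. Fourier frequencies $\omega$ below lie in $(2\pi/\Omega)\mathbb Z$.

**Step Two.** We bound $K_\lambda$ from above for every filter $p$. On the real axis,

$$\big|(\arcsin\varphi)'\big|^2=\frac{(1-\varphi^2/\lambda^2)(1-\lambda^2\varphi^2)}{1-\varphi^2}\le1 .$$

By continuity and periodicity, there is $y\in(0,\Gamma)$ such that $|(\arcsin\varphi)'|\le1+\eta$ for $|\operatorname{Im}u|\le y$. By (2), the function $F=p\circ\varphi$ is bounded by $e^{(1+\eta)Ty}$ there. Shifting the contour gives

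$$|\widehat F(\omega)|\le\min\big\{1,\ e^{((1+\eta)T-|\omega|)y}\big\}.$$

Let $F_0$ keep only the frequencies $|\omega|\le(1+2\eta)T$. Then $|F-F_0|=O(e^{-\eta yT})$ on $\mathbb R$. On the strip $|\operatorname{Im}u|<\Gamma$ we have

$$|F_0|\le A:=O\big(Te^{(1+2\eta)\Gamma T}\big).$$

Like $F$, the function $F_0$ is invariant under $u\mapsto\Omega/2-u$. So $F_0=g\circ\varphi$, where $g$ is holomorphic and bounded by $A$ on the disc; the singularities at $\pm\lambda$ are removable. The Taylor coefficients of $g$ are real and at most $A$ in absolute value. Truncating the series at a suitable degree $O(T)$ changes $g$ by at most $e^{-T}$ on $[-\lambda,\lambda]$. Since $\epsilon=e^{-o(T)}$, for large $T$ we obtain

$$K_\lambda(p,\epsilon/2)=O\big(T^2e^{(1+2\eta)\Gamma T}\big). \tag{4}$$

**Step Three.** For the lower bound we may assume that $T$ is odd. Take

$$p(x)=\sin(T\arcsin x)=\pm\mathsf T_T(x).$$

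Let $\omega_0$ be a frequency nearest to $T$. Let $V$ be the Fejér kernel of mass one on $\mathbb R/\Omega\mathbb Z$ whose order is the largest with all frequencies in $[-\eta T,\eta T]$.

All but $o(1)$ of the mass of $V$ lies in $|u|\le T^{-1/2}$. On that interval $T\arcsin\varphi(u)=\omega_0u+o(1)$, because $\arcsin\varphi(u)=u+O(u^3)$. Therefore

$$\int p(\varphi(u))\,e^{-\mathrm i\omega_0u}V(u)\,du=\int\sin(\omega_0u)\,e^{-\mathrm i\omega_0u}V(u)\,du+o(1)=\frac1{2\mathrm i}+o(1).$$

Suppose a polynomial $g$ satisfies $|g-p|\le1/4$ on $[-\lambda,\lambda]$. For large $T$, the same integral with $g$ in place of $p$ has modulus at least $1/5$.

That integral is a combination, with coefficients in $[0,1]$, of Fourier coefficients of $g\circ\varphi$ at frequencies $\omega\ge\omega_0-\eta T$. Since $|g\circ\varphi|\le\|g\|_1$ on the strip, each coefficient is at most $\|g\|_1e^{-\Gamma\omega}$ in modulus. Summing the geometric series gives, for some $c>0$,

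$$K_\lambda(p,1/4)\ge c\,e^{(1-\eta)\Gamma T}. \tag{5}$$

Now use (4) in Theorem 1(b). Use (5) in Theorem 1(a) with $w=\sqrt{160\epsilon}/\gamma$, which tends to zero and makes the accuracy parameter equal to $1/4$. The prefactors in both parts are $e^{\pm o(T)}$. Since $\eta$ was arbitrary, the theorem follows. ∎

## 5 Conclusion and Future Work

For reversible chains, the factor $\|p\|_1^2$ in (1) can be lowered to $\min\{1/\pi_{\min},K_\lambda^2\}$. Up to the polynomial losses in Theorem 1, it cannot be lowered further. Three questions remain.

- What are the correct polynomial factors? We have not optimized them, and the two parts of Theorem 1 evaluate $K_\lambda$ at different accuracies.
- Does the lower bound survive if the estimator may restart the walk at states it has already seen? Lemma 2 uses the fact that repeated visits occur only by chance.
- What is the optimal length for each filter over non-reversible chains? Part (a) still applies to that larger class, but complex eigenvalues change the approximation problem in part (b).

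# Supplementary Material

## A The Lower Bound

### A.1 Equal-Weight Quadrature

Let $\sigma$ be the arcsine probability measure on $[-\lambda,\lambda]$.

**Claim 1.** *Let $\mu\ge\theta\sigma$ be a probability measure on $[-\lambda,\lambda]$ with mean $a$ and variance $\kappa^2$. Let $R\ge3$ and $J\ge C_0R^9/\theta$, where $C_0$ is a large absolute constant. Then there is $x\in[-\lambda,\lambda]^J$ such that $\|H(a,\kappa,x)\|\le\lambda$ and the spectral measure of $H(a,\kappa,x)$ has the same moments as $\mu$ up to order $R$.*

*Proof.* We first match the moments approximately, and then remove the error with a fixed-point argument.

*Discretization.* Let $\mu'$ be any probability measure on $[-\lambda,\lambda]$ with mean $a$ and variance $\kappa^2$. On $L^2(\mu')$, compress multiplication by the variable $y$ to the orthogonal complement of the constants. Let $\nu$ be the spectral measure of this compression at the unit vector $(y-a)/\kappa$. It is supported on $[-\lambda,\lambda]$, and the Schur complement formula gives

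$$1/G_{\mu'}(z)=z-a-\kappa^2G_\nu(z). \tag{6}$$

Let $q$ be the quantile function of $\nu$, and set

$$x_j=J\int_{(j-1)/J}^{j/J}q(t)\,dt .$$

Write $\mathcal D\mu'$ for the spectral measure of $H=H(a,\kappa,x)$.

For real $z>\lambda$, Jensen's inequality gives $G_{\nu_x}(z)\le G_\nu(z)$. Hence

$$z-a-\kappa^2G_{\nu_x}(z)\ge1/G_{\mu'}(z)>0,$$

so $zI-H$ is positive definite. Together with the reflected argument for $z<-\lambda$, this gives $\|H\|\le\lambda$.

*Error of the discretization.* Since $q$ is monotone, the Wasserstein-1 distance between $\nu$ and $\nu_x$ is at most $2/J$. Consider the ellipse

$$z=\tfrac\lambda2(\zeta+\zeta^{-1}),\qquad|\zeta|=1+1/R .$$

Its distance from $[-\lambda,\lambda]$ is at least $d=1/(8R^2)$. On it, (3) and (6) give

$$|G_{\mu'}-G_{\mathcal D\mu'}|=\kappa^2\,|G_{\mu'}|\,|G_{\mathcal D\mu'}|\,|G_\nu-G_{\nu_x}|\le\frac{2}{d^4J}.$$

Also $|\mathsf T_k(z/\lambda)|\le3$ on the ellipse for $k\le R$. Write $t_k(\mu')=\int\mathsf T_k(y/\lambda)\,d\mu'(y)$. Cauchy's formula yields

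$$|t_k(\mu')-t_k(\mathcal D\mu')|=O(R^8/J)\qquad(k\le R). \tag{7}$$

*Exact matching.* For $c=(c_3,\dots,c_R)$ with $\sum_k|c_k|\le\theta/2$, put

$$d\mu_c(y)=d\mu(y)+2\sum_{k=3}^Rc_k\mathsf T_k(y/\lambda)\,d\sigma(y).$$

This measure is nonnegative because $\mu\ge\theta\sigma$. By orthogonality, it is a probability measure with mean $a$ and variance $\kappa^2$, and $t_k(\mu_c)=t_k(\mu)+c_k$ for $3\le k\le R$.

Consider the map

$$c\longmapsto\big(t_k(\mu_c)-t_k(\mathcal D\mu_c)\big)_{k=3}^R .$$

By (7), it sends the $\ell_1$ ball of radius $\theta/2$ into itself. It is continuous: by (6), $\nu$ depends weakly continuously on $c$, so $q$ depends continuously on $c$ in $L^1$. Brouwer's theorem gives a fixed point $c$, at which $t_k(\mathcal D\mu_c)=t_k(\mu)$ for $3\le k\le R$. The moments of order at most two agree by construction. ∎

### A.2 Proof of Lemma 1

*Duality.* Since $K>1$, we have $\delta<1$. Let $\mathcal G$ be the convex set of polynomials $\sum_r\beta_ry^r$ with $\sum_{r\ge3}|\beta_r|\le K/20$.

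No $g\in\mathcal G$ is within $\delta$ of $p$ on $[-\lambda,\lambda]$. Otherwise the part of $g$ of degree at most two would be bounded by $2+K/20$ on $[-1/2,1/2]$. Its coefficient norm would then be at most $11(2+K/20)$. This would give $\|g\|_1\le22+0.6K<K$, contrary to the definition of $K$.

By the Hahn–Banach theorem, there is a signed measure $\xi$ on $[-\lambda,\lambda]$, with $|\xi|$ of total mass one, such that

$$\int p\,d\xi\ge\delta+\sup_{g\in\mathcal G}\int g\,d\xi .$$

The left side is at most one. Hence $\xi$ annihilates $1,y,y^2$, and

$$\int p\,d\xi\ge\delta,\qquad\Big|\int y^r\,d\xi\Big|\le\frac{20}K\quad\text{for all }r .$$

Write $\xi=(\xi_1-\xi_0)/2$ with probability measures $\xi_b$. Let $\mu_b$ be $\theta\xi_b+\theta\sigma$ plus an atom of mass $1-2\theta$ at zero.

The measures $\mu_0$ and $\mu_1$ have a common mean $a$ and a common variance $\kappa^2$. Since $\sigma$ has variance $\lambda^2/2\ge1/8$, we have $\theta/8\le\kappa^2\le2\theta$. Their moments differ by at most $40\theta/K\le1/K$, and $\int p\,d(\mu_1-\mu_0)\ge2\theta\delta$.

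Apply Claim 1 to both measures with the same $J$. This gives $H_0$ and $H_1$ satisfying Part 1. Part 2 holds because $R\ge T$.

*Power sums.* Let $G_b$ be the transform of the spectral measure of $H_b$. The moments of these two measures differ by at most $1/K$ for $1\le r\le R$, and by at most $2\lambda^r$ for $r>R$. Since $\lambda^R\le e^{-2T}\le1/K$, on the circle $|z|=1$ we have

$$|G_1(z)-G_0(z)|\le\frac{R+2/\gamma}K\le\frac{2R}K .$$

On this circle $|G_b(z)|\ge1/2$, because $\operatorname{Re}\frac1{1-y/z}\ge\frac12$ for $|y|<1$. Equation (3) now gives

$$|G_{\nu_{x^1}}(z)-G_{\nu_{x^0}}(z)|\le\frac{8R}{\kappa^2K}\le\frac{64R}{\theta K}.$$

The Laurent coefficients of this difference are $m_r(x^1)-m_r(x^0)$, so Cauchy's estimate proves Part 3. ∎

### A.3 Proof of Lemma 2

We give the observer extra information that splits into small independent pieces. We then show that the law of each piece depends on $b$ only through the power sums of $x^b$.

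**Excursions.** An *excursion* is a maximal run of light states, together with its entry and exit steps. Its length, meaning its number of light times, is geometric with parameter $h$.

Each step multiplies the current sign by some $\pm1$. Given its length, an excursion evolves as follows.

- The first class is uniform. The entry and exit multipliers have mean $\rho$.
- Each step between light states is independently a *stay*, with probability $\lambda/(1-h)$, or a *refresh*.
- A stay keeps the class $j$, and its multiplier has mean $x_j^b/\lambda$.
- A refresh draws a uniform class and a uniform multiplier.

Given the classes and the types of the steps, all multipliers are independent. The *relative sign* at a time of the excursion is the product of its multipliers up to that time.

Generate $L$ independent excursions, and give each light time an independent uniform group. A stationary trajectory of length $L$ can be assembled from these excursions, the bijections $\psi_i$, and further randomness whose law does not depend on $b$. That randomness supplies the start and the runs at the hubs. A start at a light state needs no special treatment: it has the law of the first light state of an excursion launched from a uniform hub.

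**Revealed data.** The *skeleton* consists of all lengths and groups. Its law does not depend on $b$. A light time is *marked* if its group also occurs at another light time. Join two excursions when they share a group, and call the connected components *clusters*.

The *record* of a cluster consists of:

- the relative sign at each marked time and after each exit step;
- the partition of its marked times according to equality of class.

Given the skeleton, the records of different clusters are independent.

The skeleton, the records and the further randomness determine the signs at all hub times and marked times. They therefore determine which visits to a group have the same pair $(j,s)$. The bijections are uniform and independent, so the observed names can be generated by assigning uniformly random distinct names within each group. This procedure does not depend on $b$. It thus suffices to compare the two joint laws of the skeleton and the records.

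**Claim 2.** *Fix a skeleton in which all lengths are at most $B$. For a cluster with $k<B$ marked times, the two laws of its record satisfy $d_H^2\le B^{6k+5}\Delta^2$.*

*Proof.* The cluster has $\ell\le k+1\le B$ excursions, and hence at most $B^2$ light times. Let $\chi$ be a product of some of its $k+\ell$ recorded signs. For a partition $\mathcal P$ of the marked times, let $I_{\mathcal P}$ indicate that the class is constant on each block. We first show that

$$\big|\mathbb E_1[\chi I_{\mathcal P}]-\mathbb E_0[\chi I_{\mathcal P}]\big|\le B^2\Delta . \tag{8}$$

After cancelling squares, $\chi$ is the product of the multipliers over a fixed set $D$ of steps. Suppose $D$ contains $r$ steps between light states and $r'$ entry or exit steps. A refresh in $D$ makes the conditional expectation zero. So we condition on all $r$ steps being stays, an event of probability $(\lambda/(1-h))^r$. We also condition on the types of the remaining steps.

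The refreshes cut the excursions into segments with independent uniform classes. The constraint $I_{\mathcal P}=1$ merges these segments into components, on each of which the class must be constant. A component with $d_i$ segments and $r_i$ stays from $D$ contributes the factor

$$J^{1-d_i}\lambda^{-r_i}m_{r_i}(x^b).$$

Since $\sum_ir_i=r$, we obtain

$$\mathbb E_b[\chi I_{\mathcal P}]=\rho^{r'}\,\mathbb E\Big[\prod_iJ^{1-d_i}\,\frac{m_{r_i}(x^b)}{(1-h)^{r_i}}\Big].$$

The last expectation is over the types of the remaining steps, whose law does not depend on $b$. Each factor has absolute value at most one, because $\lambda\le1-h$. At most $B^2$ factors have $r_i>0$, and each of these changes by at most $\Delta$ when $b$ changes. This proves (8).

We recover the probability of a given record by Fourier inversion in the signs and Möbius inversion in the partition lattice. The absolute values of the coefficients sum to one in the first inversion and to at most $k!$ in the second. The two probabilities of any record therefore differ by at most $B^{k+2}\Delta$.

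A record whose partition has more than $J$ blocks is impossible under both laws. Every other record has probability at least $B^{-k}4^{-\ell}$ under each law. To see this, fix classes realizing its partition and expose the excursions in time order. At a marked time, each pair of class and relative sign has conditional probability at least $\gamma/(4J)\ge1/B$. Each exit sign has conditional probability at least $1/4$.

There are at most $B^k2^{k+\ell}$ records. Using $B\ge8$ and $\ell\le k+1$, we conclude that

$$d_H^2\le B^k2^{k+\ell}\cdot B^{2k+4}\Delta^2\cdot B^k4^\ell\le B^{6k+5}\Delta^2 .\qquad∎$$

**Claim 3.** *Condition on any lengths that are all at most $B$. For $0\le k\le B$, the cluster of a given excursion has at least $k$ marked times with probability at most $B^{-7k}$.*

*Proof.* The case $k=0$ is trivial. Otherwise, suppose the cluster has at least $k$ marked times. For each repeated group of the cluster, choose a spanning tree on the times in that group. The union of these trees is a forest with at least $t=\lceil k/2\rceil$ edges, and it connects the excursions of the cluster.

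We can therefore list $t$ of its edges so that each has an endpoint in the given excursion or in an excursion reached by an earlier edge. There are at most $(iB)(LB)$ choices for the $i$-th edge. For a fixed forest with $t$ edges, the groups agree along all edges with probability $N^{-t}$. Since $N\ge B^{17}L$, the union bound gives

$$t!\,(B^2L/N)^t\le(B^3L/N)^t\le B^{-14t}\le B^{-7k}.\qquad∎$$

**Completing the proof.** Call the skeleton *good* if all lengths are at most $B$ and every cluster has fewer than $B$ marked times. By the choice of $B$ and Claim 3, it fails to be good with probability at most

$$L(1-h)^B+LB^{-7B}\le2/100 .$$

Charge each cluster to one of its excursions. Claims 2 and 3 give

$$\mathbb E\Big[\mathbf 1_{\rm good}\sum_{\rm clusters}d_H^2\Big]\le L\sum_{k\ge0}B^{-7k}B^{6k+5}\Delta^2\le2LB^5\Delta^2\le2B^{-12}.$$

By conditional independence of the records and Jensen's inequality,

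$$\|\mathbb P_0-\mathbb P_1\|_{TV}\le2/100+\sqrt2\,B^{-6}\le1/10 .\qquad∎$$

## B The Upper Bound

We prove Theorem 1(b) by giving one estimator for each term of the minimum. Put $K=K_\lambda(p,\epsilon/2)$.

### B.1 Reweighted Co-occurrence Counts

Choose a polynomial within $\epsilon/2$ of $p$ on $[-\lambda,\lambda]$ whose coefficient norm is at most $K+1$. Let

$$R=\big\lceil\gamma^{-1}\log\big(8(K+2)/\epsilon\big)\big\rceil .$$

Drop the terms of degree above $R$. Then add the multiple of $x^R$ that makes the value at $1$ equal to $p(1)$. Each operation changes the polynomial by at most $\epsilon/8$ on $[-\lambda,\lambda]$. The result $g=\sum_{r=0}^R\beta_rx^r$ satisfies

$$\|g\|_1\le2K+3,\qquad\|\Pi g(P)-\Pi p(P)\|\le3\epsilon/4 .$$

For a trajectory $v_1,\dots,v_L$ and $0\le r\le R$, put

$$C_r=\frac1{L-R}\sum_{i=1}^{L-R}e_{v_i}e_{v_{i+r}}^\top .$$

Then $\mathbb EC_r=\Pi P^r$. The variances of the entries of one summand add up to at most one. For two summands at distance $d>r$, corresponding entries have correlation at most $\lambda^{d-r}$ in absolute value, by the Markov property. Hence

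$$\mathbb E\|C_r-\Pi P^r\|_F^2\le\frac{2R+1+2/\gamma}{L-R}.$$

By the triangle inequality and Markov's inequality, $\sum_r\beta_rC_r$ is within $\epsilon/4$ of $\Pi g(P)$ with probability at least $2/3$ for some $L=O(RK^2/\epsilon^2)$. Since $K\le e^{2T}$, this length is at most $(T/\gamma\epsilon)^{O(1)}K^2$.

### B.2 The Plug-in Estimator

It remains to treat $n\le K^2$, in which case $\log n\le4T$. We use two published inequalities.

- **Visit frequencies** [14, Theorem 3.3]. Let $\hat\pi$ be the empirical distribution of $M$ stationary steps of a reversible chain with spectral gap at least $\gamma$. There is an absolute constant $c>0$ such that, for $\eta\in(0,1)$,
$$\Pr\big[|\hat\pi_v-\pi_v|\ge\eta\pi_v\big]\le2\exp(-c\,\eta^2\gamma\pi_vM).$$

- **Matrix Freedman inequality** [15, Corollary 1.3]. Let $X_i$ be $d\times d$ martingale differences with $\|X_i\|\le A$. Let $W$ be the larger of the norms of $\sum_i\mathbb E_{i-1}X_iX_i^\top$ and $\sum_i\mathbb E_{i-1}X_i^\top X_i$. Then
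$$\Pr\Big[\Big\|\sum_iX_i\Big\|\ge t,\ W\le s\Big]\le2d\exp\Big(-\frac{t^2/2}{s+At/3}\Big).$$

Let $M=L-1$. Let $\hat\pi$ be the empirical distribution of $v_1,\dots,v_M$, and put $\hat\Pi=\operatorname{diag}(\hat\pi)$. Define

$$\hat C=\frac1M\sum_{i=1}^Me_{v_i}e_{v_{i+1}}^\top,\qquad X_i=\Pi^{-1/2}e_{v_i}\big(e_{v_{i+1}}-P^\top e_{v_i}\big)^\top\Pi^{-1/2}.$$

Then

$$\Pi^{-1/2}\hat C\,\Pi^{-1/2}=\hat\Pi\Pi^{-1}S+\frac1M\sum_iX_i .$$

The $X_i$ are martingale differences of norm at most $2n$. Given $v_i=u$, the bound $\pi_{\min}\ge1/n$ and reversibility yield

$$\mathbb EX_iX_i^\top\preceq\frac n{\pi_u}e_ue_u^\top,\qquad\mathbb EX_i^\top X_i\preceq\frac n{\pi_u}\operatorname{diag}\big((P_{vu})_v\big).$$

Therefore $W\le nM\max_u\hat\pi_u/\pi_u$.

Let $\eta\le1/2$. For some $M=O(n\log n/(\gamma\eta^2))$, the two inequalities show that, with probability at least $2/3$,

$$\max_u|\hat\pi_u/\pi_u-1|\le\eta,\qquad\Big\|\frac1M\sum_iX_i\Big\|\le\eta .$$

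On this event, the symmetric part of $\hat\Pi^{-1/2}\hat C\,\hat\Pi^{-1/2}$ is within $O(\eta)$ of $S$. Divide it by its norm if that exceeds one. The result is a symmetric contraction $\hat S$ with $\|\hat S-S\|=O(\eta)$.

Let $\mathsf U_k$ denote the Chebyshev polynomials of the second kind. The three-term recurrence gives

$$\mathsf T_k(\hat S)-\mathsf T_k(S)=\mathsf U_{k-1}(\hat S)(\hat S-S)+2\sum_{j=1}^{k-1}\mathsf U_{k-1-j}(\hat S)(\hat S-S)\mathsf T_j(S).$$

Since $|\mathsf U_j|\le j+1$ on $[-1,1]$, this matrix has norm at most $k^2\|\hat S-S\|$. The Chebyshev coefficients of a filter are at most $2$ in absolute value, so

$$\big\|\hat\Pi^{1/2}p(\hat S)\hat\Pi^{1/2}-\Pi p(P)\big\|=O(T^3\eta).$$

Taking $\eta$ to be a small multiple of $\epsilon/T^3$ gives $L=O(nT^7/(\gamma\epsilon^2))$. This completes the proof of Theorem 1(b). ∎
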